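\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\prox}{\operatorname{prox}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\calH}{\mathcal{H}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assump}{Assumption}

\title{A Short Proof of Convergence for a General Inertial\\ Proximal Splitting Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the minimization, over a Hilbert space, of a smooth convex function plus a closed convex function. Johnstone and Moulin proved a global convergence theorem for a proximal gradient method with two variable inertia parameters (GIPSA). We give a short and elementary proof of the whole theorem. Convexity of the squared norm reduces the parameter conditions to one inequality with a free test point. Testing at the current iterate shows that the increments are square summable. Testing at a minimizer gives weak convergence. The proof needs no monotone operator theory, no Baillon--Haddad theorem, and no lemma on second-order recursions.

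The same computation shows that the objective error is $o(1/k)$ when the minimum is attained, as Johnstone and Moulin expected. We also deduce their finite identification theorem for $\ell_1$-regularized problems by a continuity argument.
\end{abstract}

\section{Introduction}
Our subject is the composite problem
\begin{equation}\label{prob}
\underset{x\in\calH}{\text{minimize}}\ \ F(x)=f(x)+g(x).
\end{equation}
Here $\calH$ is a real Hilbert space, $f$ is convex with a Lipschitz continuous gradient, and $g$ is proper, closed and convex. The leading example in sparse estimation takes $\rho>0$ and reads
\begin{equation}\label{prob:l1}
\underset{x\in\mathbb{R}^n}{\text{minimize}}\ \ f(x)+\rho\|x\|_1 .
\end{equation}

\subsection{Background}
Inertial methods, which go back to Polyak \cite{Polyak}, reuse the previous step when forming the next one. The \emph{General Inertial Proximal Splitting Algorithm} (GIPSA), proposed by Liang, Fadili and Peyr\'e \cite{LFP} and named in \cite{JM}, does so in two places. From arbitrary $x^0,x^1\in\calH$ it generates, for $k\geq1$,
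\begin{align}
y^{k+1}&=x^k+\beta_k(x^k-x^{k-1}),\label{yup}\\
z^{k+1}&=x^k+\alpha_k(x^k-x^{k-1}),\label{zup}\\
x^{k+1}&=\prox_{\lambda_k g}\bigl(y^{k+1}-\lambda_k\nabla f(z^{k+1})\bigr).\label{xup}
\end{align}
The choice $\alpha_k=0$ is the proximal heavy ball method, and $\alpha_k=\beta_k$ is inertial forward-backward splitting (I-FBS).

The main theorem of Johnstone and Moulin \cite[Thm.~1]{JM} gives conditions under which GIPSA converges. The inertia may be close to $1$ and need not vary monotonically. Their proof consists of two separate estimates. The first shows that an energy function of Alvarez \cite{Alvarez} decreases. The second, modeled on Moudafi and Oliny \cite{MO}, starts again from the monotonicity of $\partial g$ and the Baillon--Haddad theorem, and arrives at a second-order difference inequality for the squared distance to a minimizer. Three outside results then finish the argument: a lemma from \cite{Alvarez} on such inequalities, the weak-strong sequential closedness of maximal monotone graphs, and Opial's lemma \cite{Opial}.

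We know of no other proof that covers the full parameter range. Theorem 2.1 of \cite{LFP} takes a summability condition on the increments as a hypothesis, and Theorem 2.3 there limits the inertia of I-FBS to less than $1/3$. Attouch and Cabot \cite{AC} treat I-FBS with general inertia, but under a growth condition that may fail here (see Sec.~\ref{sec:discuss}).

\subsection{Contributions}
\subsubsection{Global Analysis}
We prove \cite[Thm.~1]{JM} from a single estimate, Lemma \ref{lem}. Two observations make this possible.

First, $x^{k+1}-z^{k+1}$ is a convex combination of the first and second differences of the iterates. After Jensen's inequality is applied to its squared norm, the two coupling conditions of the theorem are exactly upper bounds on the two coefficients. This gives the lemma, and it explains the form of the conditions.

Second, the only inner product in the lemma is the one that governs the motion of an auxiliary point $w^k$, at which the iterates would come to rest if they moved by inertia alone. The squared distance from $w^k$ to any minimizer therefore decreases up to a summable error, and the proof ends as it would for a method without inertia. The second estimate of \cite{JM} disappears, together with the Baillon--Haddad theorem and the second-order recursion. Moreover the same inequality shows that the objective errors are summable. Cluster points are then optimal by lower semicontinuity, so monotone graphs are not needed either.

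Several ingredients are borrowed. The energy function is that of \cite{Alvarez,JM}. Using a proximal gradient inequality at two test points is familiar from Beck and Teboulle's analysis of FISTA \cite{BT}, where a point of the form $w^k$ also occurs. Such points were used for the smooth heavy ball method in \cite{GFJ,SGD}, and in the recent proofs that the FISTA iterates converge \cite{JR,BFN,BM}. The series that defines our weights $t_k$ comes from \cite{AC}. The closing uniqueness argument, which we write out, is Opial's. Our contribution is the short route to Lemma \ref{lem}, and the observation that this lemma controls $w^k$ for every admissible parameter sequence, with no condition on the weights other than boundedness.

\subsubsection{Local Analysis}
For Prob.~\eqref{prob:l1}, Theorem 2 of \cite{JM} extends the finite identification result of Hale, Yin and Zhang \cite{HYZ} to inertial methods. Its proof counts exceptional iterations by means of contraction properties of soft-thresholding. We note that the statement follows from convergence of the iterates and continuity. Deducing identification from convergence is an established idea: see \cite{HL,LFP,NSH} under a nondegeneracy condition and \cite{FMP} without one.

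\medskip
Section \ref{sec:prelim} lists the textbook facts that we use, and Sec.~\ref{sec:main} states the results. The main theorem is proved in Sec.~\ref{sec:proof} and its consequences in Sec.~\ref{sec:rest}.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation and Assumptions}
Let $F^*\triangleq\inf F$, and let $X^*$ be the possibly empty set of minimizers of $F$. We write $\rightharpoonup$ for weak convergence and $d(0,S)$ for $\inf_{v\in S}\|v\|$. For the iterates of \eqref{yup}--\eqref{xup} and $k\geq1$, put
\[
\Delta_k\triangleq x^k-x^{k-1},\qquad
r_k\triangleq x^{k+1}-y^{k+1}=\Delta_{k+1}-\beta_k\Delta_k .
\]
\begin{assump}\label{ass}
The function $g:\calH\to(-\infty,+\infty]$ is proper, closed and convex. The function $f:\calH\to\mathbb{R}$ is convex and Fr\'echet differentiable, and $\nabla f$ is $L$-Lipschitz for some $L>0$. Finally, $F^*>-\infty$.
\end{assump}

\subsection{Properties of Convex and Smooth Functions}
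The facts in this subsection and the next can be found in \cite{BC}. Subtracting the gradient inequality $f(u)\geq f(z)+\langle\nabla f(z),u-z\rangle$ from the descent inequality $f(x)\leq f(z)+\langle\nabla f(z),x-z\rangle+\frac L2\|x-z\|^2$ gives
\begin{equation}\label{three}
f(x)-f(u)\leq\langle\nabla f(z),x-u\rangle+\frac L2\|x-z\|^2,\qquad\forall x,u,z\in\calH .
\end{equation}
A closed convex function is weakly lower semicontinuous. A bounded sequence in $\calH$ has a weak cluster point (the weak limit of a subsequence), and it converges weakly if it has only one.

\subsection{Proximal Operators}
The point $p=\prox_{\lambda g}(v)$ is characterized by $(v-p)/\lambda\in\partial g(p)$. Hence \eqref{xup} says that
\begin{equation}\label{incl}
-r_k/\lambda_k-\nabla f(z^{k+1})\in\partial g(x^{k+1}).
\end{equation}
In particular $F(x^k)$ is finite for $k\geq2$. When $g=\rho\|\cdot\|_1$, the $i$th entry of $\prox_{\lambda g}(v)$ is $\sgn(v_i)\max\{|v_i|-\lambda\rho,0\}$.

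\section{Main Results}\label{sec:main}
\subsection{Global Convergence of GIPSA}
The following is \cite[Thm.~1]{JM}. The hypotheses are the same, with two of them rearranged as \eqref{cond2}.

\begin{theorem}\label{thm}
Let Assumption \ref{ass} hold and let $0<\lambda_1\leq\lambda_2\leq\cdots$. Suppose that, for some constants $\epsilon>0$, $\gamma\in(0,2)$, $\overline\beta\in[0,1)$ and every $k\geq1$,
\begin{gather}
0\leq\alpha_k\leq1,\qquad 0\leq\beta_k\leq\overline\beta,\qquad\lambda_kL\leq2-\gamma,\label{cond1}\\
\lambda_kL(1-\alpha_k)\leq2-\epsilon-\beta_k-\beta_{k+1},\qquad\lambda_kL\alpha_k\leq\beta_k.\label{cond2}
\end{gather}
Then the sequences generated by \eqref{yup}--\eqref{xup} have the following properties.
\begin{enumerate}[(i)]
\item $\sum_{k\geq1}\|x^k-x^{k-1}\|^2<\infty$.
\item $d(0,\partial F(x^k))\to0$.
\item If $X^*\neq\emptyset$, then $x^k$, $y^k$ and $z^k$ converge weakly to one and the same point of $X^*$.
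\end{enumerate}
\end{theorem}
\emph{Proof.} See Sec.~\ref{sec:proof}.

\subsection{Convergence Rate of the Objective}
The next statement is anticipated, without proof, in a footnote to \cite[Sec.~1.2]{JM}.

\begin{corollary}\label{cor}
Under the hypotheses of Theorem \ref{thm}, if $X^*\neq\emptyset$ then $F(x^k)-F^*=o(1/k)$.
\end{corollary}
\emph{Proof.} See Sec.~\ref{sec:rest}.

\medskip
Rates are known for particular parameter families, for example I-FBS in \cite{AC} and the smooth heavy ball method in \cite{GFJ,SGD}. For $\alpha_k=0$, Sun, Qiao and Li \cite{SQL} obtain $O(1/k)$ when $F$ is coercive or the inertia decays quickly enough.

\subsection{Discussion of the Parameter Conditions}\label{sec:discuss}
I-FBS with nondecreasing $\lambda_k\in(0,1/L]$ and $0\leq\beta_k\leq\overline\beta<1$ satisfies \eqref{cond1}--\eqref{cond2} with $\gamma=1$ and $\epsilon=1-\overline\beta$. Even this case is outside the FISTA-type analyses \cite{BT,AC,BM}, which require $t_{k+1}^2-t_k^2\leq t_{k+1}$ for weights satisfying $t_k=1+\beta_kt_{k+1}$. Indeed, if $\beta_k$ alternates between $0$ and $0.9$, then $t_k$ alternates between $1$ and $1.9$, and the requirement fails at every second step.

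The constants $\gamma$ and $\overline\beta$ can in fact be dropped from Theorem \ref{thm}. Assume only $\alpha_k\in[0,1]$, $\beta_k\geq0$ and \eqref{cond2}. The sum of the two inequalities in \eqref{cond2} gives $\lambda_kL\leq2-\epsilon$. The first alone gives $\beta_k+\beta_{k+1}\leq2-\epsilon$, so $\beta_k\leq2$ and $\beta_k\beta_{k+1}\leq\kappa\triangleq(1-\epsilon/2)^2<1$. The series \eqref{tdef} below is then at most $3/(1-\kappa)$, and the proof applies unchanged with this value of $T$.

\subsection{Finite Convergence Results}
Following \cite{JM}, we call FISTA-CD the parameter choice
\begin{equation}\label{cd}
x^1=x^0,\qquad\lambda_k=\lambda\in(0,1/L],\qquad\alpha_k=\beta_k=\frac{k-1}{k+a},\qquad a>2.
\end{equation}
Chambolle and Dossal \cite{CD} proved that, under Assumption \ref{ass} with $X^*\neq\emptyset$, its iterates $x^k$ converge weakly to a point of $X^*$. As in \cite{JM}, we quote this result. It is used only for the FISTA-CD case of the next theorem.

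\begin{theorem}\label{thm:finite}
Consider Prob.~\eqref{prob:l1} under Assumption \ref{ass}, with $X^*\neq\emptyset$. Let the parameters satisfy either the hypotheses of Theorem \ref{thm} or \eqref{cd}. Put $x^*\triangleq\lim_kx^k$ and $h^*\triangleq\nabla f(x^*)$. Then, for all sufficiently large $k$,
\begin{align}
\sgn\bigl(y_i^k-\lambda_{k-1}\nabla f(z^k)_i\bigr)&=-h_i^*/\rho&&\text{whenever }|h_i^*|=\rho,\label{sign}\\
x_i^k=y_i^k=z_i^k&=0&&\text{whenever }|h_i^*|<\rho.\label{zero}
\end{align}
\end{theorem}
\emph{Proof.} See Sec.~\ref{sec:rest}.

\medskip
In \cite{JM} the vector $h^*$ is the common value of $\nabla f$ on $X^*$, so it agrees with ours. Thus the case $\alpha_k=\beta_k$ contains \cite[Thm.~2]{JM}. The longer argument given there can also bound the number of exceptional iterations, which ours does not.

\section{Proof of Theorem \ref{thm}}\label{sec:proof}
We begin with the one estimate that the proof requires.

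\begin{lemma}\label{lem}
Under the hypotheses of Theorem \ref{thm}, for every $k\geq1$ and every $u$ with $F(u)<\infty$,
\begin{equation}\label{key}
2\lambda_k\bigl(F(x^{k+1})-F(u)\bigr)+2\langle r_k,x^k-u\rangle
\leq\beta_k\|\Delta_k\|^2-(\beta_{k+1}+\epsilon)\|\Delta_{k+1}\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{incl}, $g(x^{k+1})-g(u)\leq-\langle r_k/\lambda_k+\nabla f(z^{k+1}),x^{k+1}-u\rangle$. Add \eqref{three} with $x=x^{k+1}$ and $z=z^{k+1}$, and multiply by $2\lambda_k$. Since
\[
x^{k+1}-z^{k+1}=(1-\alpha_k)\Delta_{k+1}+\alpha_k(\Delta_{k+1}-\Delta_k),
\]
convexity of $\|\cdot\|^2$ and then \eqref{cond2} give
\begin{align*}
2\lambda_k\bigl(F(x^{k+1})&-F(u)\bigr)+2\langle r_k,x^{k+1}-u\rangle
\leq\lambda_kL\|x^{k+1}-z^{k+1}\|^2\\
&\leq\lambda_kL(1-\alpha_k)\|\Delta_{k+1}\|^2+\lambda_kL\alpha_k\|\Delta_{k+1}-\Delta_k\|^2\\
&\leq(2-\epsilon-\beta_k-\beta_{k+1})\|\Delta_{k+1}\|^2+\beta_k\|\Delta_{k+1}-\Delta_k\|^2\\
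&=2\langle r_k,\Delta_{k+1}\rangle+\beta_k\|\Delta_k\|^2-(\beta_{k+1}+\epsilon)\|\Delta_{k+1}\|^2 .
\end{align*}
Subtract $2\langle r_k,\Delta_{k+1}\rangle$ from both sides.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm} statement (i)}
For $k\geq2$ let $E_k\triangleq F(x^k)-F^*+\frac{\beta_k}{2\lambda_k}\|\Delta_k\|^2\in[0,\infty)$. Take $u=x^k$ in \eqref{key} and divide by $2\lambda_k$. Because $\lambda_k\leq\lambda_{k+1}$ and $\lambda_k\leq2/L$,
\begin{equation}\label{energy}
E_{k+1}+\frac{\epsilon L}{4}\|\Delta_{k+1}\|^2\leq E_k .
\end{equation}
Summing over $k\geq2$ proves (i).

\subsubsection*{Proof of Theorem \ref{thm} statement (ii)}
By \eqref{incl}, the vector $\nabla f(x^{k+1})-\nabla f(z^{k+1})-r_k/\lambda_k$ lies in $\partial F(x^{k+1})$. Its norm is at most $L\|\Delta_{k+1}-\alpha_k\Delta_k\|+\|\Delta_{k+1}-\beta_k\Delta_k\|/\lambda_1$, which tends to $0$ by (i).

\subsubsection*{Proof of Theorem \ref{thm} statement (iii)}
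Define
\begin{equation}\label{tdef}
t_k\triangleq1+\beta_k+\beta_k\beta_{k+1}+\beta_k\beta_{k+1}\beta_{k+2}+\cdots,\qquad
w^k\triangleq x^{k-1}+t_k\Delta_k .
\end{equation}
Then $1\leq t_k\leq T\triangleq1/(1-\overline\beta)$ and $t_k=1+\beta_kt_{k+1}$, so that
\[
w^{k+1}=x^k+t_{k+1}\Delta_{k+1},\qquad w^k=x^k+t_{k+1}\beta_k\Delta_k .
\]
Fix $u\in X^*$ and put $\delta_k\triangleq T^2(\|\Delta_k\|^2+\|\Delta_{k+1}\|^2)$, which is summable by (i). Expand both squares below around $x^k-u$, and bound the inner product by \eqref{key}:
\begin{align*}
\|w^{k+1}-u\|^2-\|w^k-u\|^2
&=2t_{k+1}\langle r_k,x^k-u\rangle+t_{k+1}^2\bigl(\|\Delta_{k+1}\|^2-\beta_k^2\|\Delta_k\|^2\bigr)\\
&\leq-2\lambda_1\bigl(F(x^{k+1})-F^*\bigr)+\delta_k .
\end{align*}
Here we used $\lambda_kt_{k+1}\geq\lambda_1$ and $\beta_kt_{k+1}\leq T\leq T^2$. Thus the nonnegative sequence $\|w^k-u\|^2+\sum_{j\geq k}\delta_j$ drops by at least $2\lambda_1(F(x^{k+1})-F^*)\geq0$ at step $k$. Consequently $\|w^k-u\|$ converges, and
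\begin{equation}\label{gaps}
\sum_{k\geq2}\bigl(F(x^k)-F^*\bigr)<\infty .
\end{equation}

Since $\|w^k-x^k\|\leq T\|\Delta_k\|\to0$, the sequence $\|x^k-u\|$ also converges for each $u\in X^*$. In particular $\{x^k\}$ is bounded. Its weak cluster points lie in $X^*$, by \eqref{gaps} and weak lower semicontinuity of $F$. If $p$ and $q$ are two of them, then
\[
2\langle x^k,p-q\rangle=\|x^k-q\|^2-\|x^k-p\|^2+\|p\|^2-\|q\|^2
\]
converges, so $\langle p,p-q\rangle=\langle q,p-q\rangle$ and $p=q$. Hence $x^k$ converges weakly to a point of $X^*$. The sequences $y^k$ and $z^k$ have the same weak limit, by \eqref{yup}, \eqref{zup} and $\Delta_k\to0$.\qed

\section{Proofs of Corollary \ref{cor} and Theorem \ref{thm:finite}}\label{sec:rest}
\subsubsection*{Proof of Corollary \ref{cor}}
The energies $E_k$ are summable by \eqref{gaps} and statement (i), since $\beta_k/\lambda_k$ is bounded. They are nonincreasing by \eqref{energy}. For $k\geq4$ we therefore have
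\[
\frac k2\bigl(F(x^k)-F^*\bigr)\leq\frac k2E_k\leq\sum_{j=\lceil k/2\rceil}^kE_j ,
\]
and the right-hand side tends to $0$.\qed

\subsubsection*{Proof of Theorem \ref{thm:finite}}
In $\mathbb{R}^n$ weak convergence is convergence in norm, so $x^k\to x^*\in X^*$ by Theorem \ref{thm} or by \cite{CD}. In both cases $y^k,z^k\to x^*$, and $\lambda_k$ has a limit $\lambda\in(0,\infty)$. Hence
\[
v^k\triangleq y^k-\lambda_{k-1}\nabla f(z^k)\ \longrightarrow\ v\triangleq x^*-\lambda h^* .
\]
Optimality of $x^*$ means $-h^*\in\rho\,\partial\|\cdot\|_1(x^*)$, which gives $-h_i^*x_i^*=\rho|x_i^*|$ for each $i$.

If $|h_i^*|=\rho$, then $-h_i^*v_i=\rho|x_i^*|+\lambda\rho^2>0$. So $-h_i^*v_i^k>0$ for large $k$, which is \eqref{sign}.

If $|h_i^*|<\rho$, then $x_i^*=0$ and $|v_i|<\lambda\rho$. So $|v_i^k|<\lambda_{k-1}\rho$ for large $k$, and $x^k=\prox_{\lambda_{k-1}g}(v^k)$ has $x_i^k=0$. Now \eqref{yup} and \eqref{zup} give the rest of \eqref{zero}.\qed

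\end{document}
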